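# Polytopes in the 0/1-cube with Gomory-Chvátal rank at least n²/29 for large n, and an explicit family of quadratic rank

Claude

*Autonomous unpublished manuscript*

## Abstract

For every sufficiently large $n$, we give a random construction of a polytope $P\subseteq[0,1]^n$ whose Gomory-Chvátal rank is at least $n^2/29$ with high probability, and an explicit polytope whose rank is at least $n^2/1750$.

## 1 Introduction

The rounding procedure of Gomory [6] and Chvátal [2] turns every rational polytope into its integer hull, and the rank of the polytope counts the rounds that this takes. For polytopes in $[0,1]^n$, Bockmayr, Eisenbrand, Hartmann and Schulz [1] bounded the rank by $O(n^3\log n)$. Eisenbrand and Schulz [4] improved this to $O(n^2\log n)$, and a recent preprint of Del Pia [3] gives $O(n^2)$.

In the other direction, [4] contains polytopes of rank at least $(1+\epsilon)n$ for a small $\epsilon>0$. Kizilkale [8] gave an explicit family of rank at least $(1+1/6)n-4$, and Pokutta and Stauffer [9] gave one of rank at least $(1+1/e-o(1))n$. The strongest lower bound is $\Omega(n^2)$, due to Rothvoß and Sanità [10]. By [3] its order of growth cannot be improved, but it leaves two questions open.

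The first is the size of the constant. None is stated in [10], and the unoptimized parameters of its arXiv version give about $10^{-10}$. The second is to exhibit such polytopes. Those of [10] have random coefficients, and we know of no published explicit family of quadratic rank.

In this paper we prove the following for all sufficiently large $n$.

* An explicit polytope, built from the numbers $2^j/p$ with $p$ prime, has rank at least $n^2/1750$ (Theorem 1). It is the construction of [8] applied to a different hyperplane, as the conclusion of [8] proposed.
* A random polytope has rank at least $n^2/29$ with probability tending to 1 (Theorem 2).

As in [8] and [10], we follow a line segment through the successive closures. The link between this process and simultaneous Diophantine approximation is due to [10].

## 2 Preliminaries

The Gomory-Chvátal closure of a nonempty rational polytope $P\subseteq\mathbb R^n$ is
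$$P'=\bigcap_{v\in\mathbb Z^n}\Big\{x:\ v\cdot x\le\big\lfloor \max_{y\in P}v\cdot y\big\rfloor\Big\}.\tag{1}$$
Put $P^{(0)}=P$ and $P^{(k+1)}=(P^{(k)})'$. The rank of $P$ is the least $k$ for which $P^{(k)}$ equals $P_I=\operatorname{conv}(P\cap\mathbb Z^n)$.

We write $\mathbf 1$ for an all-ones vector, $z=\mathbf 1/2$ for the center of $[0,1]^n$, and $\langle t\rangle$ for the distance from $t$ to the nearest integer. The logarithm $\log$ has base 2.

For $S\subseteq\{0,1\}^n$ we use the same expansion as [8]:
$$P(S)=\Big\{x\in[0,1]^n:\ \sum_{i:\,y_i=0}x_i+\sum_{i:\,y_i=1}(1-x_i)\ge\tfrac12\ \text{ for all } y\in\{0,1\}^n\setminus S\Big\}.\tag{2}$$
The set of integer points of $P(S)$ is $S$. Every point of the cube with a coordinate equal to $1/2$ lies in $P(S)$.

When $z\in P_I$, define
$$\gamma(v)=\max_{x\in P_I}v\cdot(x-z)\ge0 .$$
The next lemma is a version of [10, Lemma 3] in which the rate of progress may depend on the scale.

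**Lemma 1.** *Let $n\ge2$ and let $P\subseteq[0,1]^n$ be a rational polytope with $z\in P_I$. Let $d\in\mathbb R^n$ satisfy $z+\epsilon d\in P\setminus P_I$ for all $\epsilon\in(0,1]$. Let $\lambda_0\ge1$ and $\lambda_1\ge n\lambda_0$, and let $T:[\lambda_0,\lambda_1]\to[2,n]$ be non-increasing. Suppose that $\gamma(v)\ge T(v\cdot d)$ for every $v\in\mathbb Z^n$ with $v\cdot d\in[\lambda_0,\lambda_1]$. Then*
$$\operatorname{rank}(P)\ge\int_{n\lambda_0}^{\lambda_1}\big(T(\lambda)-1\big)\frac{d\lambda}{\lambda}.$$

*Proof.* Write $x_\Lambda=z+d/\Lambda$. Suppose that $\Lambda\ge\lambda_0$, $n\Lambda\le\lambda_1$ and $x_\Lambda\in P^{(k)}$. Put $t=T(n\Lambda)$ and $\Lambda'=\Lambda t/(t-1)$. We claim that $x_{\Lambda'}\in P^{(k+1)}$. Take $v\in\mathbb Z^n$ and let $\lambda=v\cdot d$.

If $\lambda/\Lambda\le\gamma(v)$, then also $\lambda/\Lambda'\le\gamma(v)$. So $v\cdot x_{\Lambda'}$ is at most the integer $\max_{x\in P_I}v\cdot x$, and $x_{\Lambda'}$ satisfies the cut with normal $v$.

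Now let $\lambda/\Lambda>\gamma(v)$, so that $\lambda>0$. If $\lambda<\lambda_0$, choose an integer $j$ with $\lambda_0\le j\lambda<2\lambda_0$. Then
$$\gamma(v)=\gamma(jv)/j\ge2/j>\lambda/\lambda_0\ge\lambda/\Lambda,$$
a contradiction. If $\lambda_0\le\lambda<n\Lambda$, then $\lambda/\Lambda>\gamma(v)\ge T(\lambda)\ge t$. If $\lambda\ge n\Lambda$, then $\lambda/\Lambda\ge n\ge t$. In both of these cases
$$v\cdot x_{\Lambda'}=v\cdot x_\Lambda-\frac{\lambda}{\Lambda t}\le v\cdot x_\Lambda-1\le\Big\lfloor\max_{x\in P^{(k)}}v\cdot x\Big\rfloor,$$
which proves the claim.

Start from $\Lambda_0=\lambda_0$ and put $\Lambda_{k+1}=\Lambda_k'$, up to the first index $k^*$ with $n\Lambda_{k^*}>\lambda_1$. Then $x_{\Lambda_{k^*}}\in P^{(k^*)}\setminus P_I$, so the rank exceeds $k^*$. The $k^*$ intervals $[n\Lambda_k,n\Lambda_{k+1}]$ cover the range of integration. Each contributes at most $(t-1)\ln\frac{t}{t-1}\le1$ to the integral, where $t=T(n\Lambda_k)$. □

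## 3 Polytopes $P\subseteq[0,1]^n$ with quadratic rank

From now on $n$ is sufficiently large.

### 3.1 Definition of P

Put
$$K=2\lceil\sqrt n\,\rceil,\qquad J=\lceil4\log n\rceil,\qquad m=n-2-2K(J+1).$$
Then $m=(1-o(1))n$ and $J/K=o(1)$. For a nonnegative vector $\alpha\in\mathbb Q^m$ with $A=\sum_i\alpha_i\le n^4$, define
$$c=\Big(\alpha,\ \tfrac A2,\ \tfrac A2,\ \underbrace{1,\dots,1}_{2K},\ \underbrace{2,\dots,2}_{2K},\ \dots,\ \underbrace{2^J,\dots,2^J}_{2K}\Big)\in\mathbb Q^n.\tag{3}$$
For $0\le j\le J$, the displayed group of $2K$ coordinates of weight $2^j$ is called *level $j$*. Our polytopes are
$$\begin{aligned}P^{=}(\alpha)&=P\big(\{y\in\{0,1\}^n:\ c\cdot y=c\cdot z\}\big),\\ P^{\le}(\alpha)&=P\big(\{y\in\{0,1\}^n:\ c\cdot y\le c\cdot z\}\big).\end{aligned}$$

**The explicit family.** Let $\ell=\lceil\log n\rceil$ and $r=\lfloor m/(3\ell)\rfloor$. Let $p_1<\dots<p_r$ be the first $r$ primes above $2^{\ell-1}$. By the prime number theorem, the interval $(2^{\ell-1},2^\ell)$ contains $(1+o(1))2^{\ell-1}/(\ell\ln2)>r$ primes, so $p_r<2^\ell$. Let $\alpha$ consist of the numbers
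$$\frac{2^j}{p_i}\qquad(1\le i\le r,\ \ 1\le j\le3\ell),\tag{4}$$
followed by $m-3\ell r$ zeros. Here $A\le4r\cdot4^{\ell}\le16n^3\le n^4$. We define $P_n=P^=(\alpha)$.

**The random family.** Let $\beta_1,\dots,\beta_m$ be independent and uniform in $[0,1)$, and put
$$\alpha_i=2^{-m}\lfloor2^{m+1}\beta_i\rfloor.\tag{5}$$
Thus $\alpha_i$ is a uniformly random multiple of $2^{-m}$ in $[0,2)$. We define $Q_n=P^\le(\alpha)$.

### 3.2 Analysis

We first reduce both problems to a question about $\alpha$. For real $\lambda$ put
$$D^{\le}(\lambda)=\inf_{u\in\mathbb Z^m}\ \max_{\xi\in\{-1/2,\,1/2\}^m}\big(u\cdot\xi-\lambda\lceil\alpha\cdot\xi\rceil\big).$$
Define $D^=(\lambda)$ in the same way, with the maximum restricted to those $\xi$ for which $\alpha\cdot\xi\in\mathbb Z$. An empty maximum is $-\infty$. Let $d\in\mathbb R^n$ equal $1/(2K\cdot2^J)$ on level $J$ and $0$ elsewhere. In the next two lemmas, $*$ stands for either $\le$ or $=$.

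**Lemma 2.** *Let $P=P^*(\alpha)$. Then $z\in P_I$, and $z+\epsilon d\in P\setminus P_I$ for all $\epsilon\in(0,1]$. Moreover, every $v\in\mathbb Z^n$ satisfies*
$$(1+2J/K)\,\gamma(v)\ge D^*(v\cdot d).$$

*Proof.* For integers $t_0,\dots,t_J\in[-K,K]$, let $x(t)$ be the vector on the levels that equals $\frac12+\frac{t_j}{2K}$ throughout level $j$. It is the average of the 0/1 vectors that have $K+t_j$ ones on level $j$ for every $j$. Each of these vectors contributes $\sum_j2^jt_j$ to $c\cdot(y-z)$. This gives two kinds of points of $P_I$.

(a) If $\sum_j2^jt_j=0$, then $(\mathbf 1/2,\frac12,\frac12,x(t))\in P_I$. To see this, average over the choices $(\mathbf 1,0,0)$ and $(\mathbf 0,1,1)$ for the first $m+2$ coordinates. Both contribute $0$ to $c\cdot(y-z)$.

(b) If $\xi$ is allowed in the definition of $D^*$ and $\sum_j2^jt_j=-\lceil\alpha\cdot\xi\rceil$, then $(\mathbf 1/2+\xi,\frac12,\frac12,x(t))\in P_I$. Here we average over the choices $(1,0)$ and $(0,1)$ for the two coordinates of weight $A/2$.

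Taking $t=0$ in (a) gives $z\in P_I$. The point $z+\epsilon d$ lies in the cube and has a coordinate $1/2$, so it belongs to $P$. It is not in $P_I$, because $c\cdot d=1$.

Fix $v\in\mathbb Z^n$. Let $u$ be its first $m$ coordinates, let $\bar v_j$ be its average on level $j$, and let $\lambda=v\cdot d=\bar v_J/2^J$. For $j<J$, apply (a) with $t_j=\pm K$, $t_{j+1}=\mp K/2$ and all other entries zero. This gives $|\bar v_j-\bar v_{j+1}/2|\le\gamma(v)/K$. By downward induction,
$$|\bar v_j-2^j\lambda|\le2\gamma(v)/K\qquad(0\le j\le J).$$
Now take an allowed $\xi$. Since $|\lceil\alpha\cdot\xi\rceil|\le A/2+1<2^J$, we can write $-\lceil\alpha\cdot\xi\rceil=\sum_{j<J}2^jt_j$ with $t_j\in\{0,\pm1\}$. By (b),
$$\gamma(v)\ge u\cdot\xi+\sum_{j<J}t_j\bar v_j\ge u\cdot\xi-\lambda\lceil\alpha\cdot\xi\rceil-\frac{2J}{K}\gamma(v).$$
Maximizing over $\xi$ finishes the proof. □

**Lemma 3.** *Fix $b>0$ and a non-increasing function $\varphi:[0,b]\to(0,1]$. If $D^*(\lambda)\ge m\,\varphi\big(\frac{\log\lambda}{m}\big)$ for all $\lambda\in[m,2^{bm}]$, then*
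$$\operatorname{rank}(P^*(\alpha))\ge\Big(\ln2\int_0^b\varphi(x)\,dx-o(1)\Big)n^2,$$
*where the $o(1)$ term does not depend on $\alpha$.*

*Proof.* By Lemma 2 we may apply Lemma 1 with $\lambda_0=m$, $\lambda_1=2^{bm}$ and
$$T(\lambda)=\frac{m}{1+2J/K}\,\varphi\Big(\frac{\log\lambda}{m}\Big),$$
which lies in $[2,n]$ for large $n$. Substitute $\lambda=2^{mx}$ in the integral, and use $m=(1-o(1))n$ and $J/K=o(1)$. □

We now turn to $P_n$, so $\alpha$ is given by (4). Put $L=3\ell$ and
$$\Phi(t)=\sum_{j=0}^{L-1}\langle2^jt\rangle .$$
The next proof uses the device of [10, Lemma 5] of spending the cheapest of three additive bases. Here the bases are already present among the weights (4).

**Lemma 4.** *For every real $\lambda$ we have $D^=(\lambda)\ge\frac16\sum_{i=1}^r\Phi(2\lambda/p_i)$.*

*Proof.* Let $u\in\mathbb Z^m$ and $w=u-\lambda\alpha$. When $\alpha\cdot\xi$ is an integer, the expression defining $D^=$ equals $w\cdot\xi$. We choose $\xi=\sigma/2$, with $\sigma\in\{\pm1\}^m$, one prime at a time.

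Let $p=p_i$. Write $w_1,\dots,w_L$ for the entries of $w$ belonging to the weights $2/p,\dots,2^L/p$, and put $W=\sum_j|w_j|$. Since $u$ is integral, $W\ge\Phi(2\lambda/p)$. Split $\{1,\dots,L\}$ into three intervals of length $\ell$. One of them, say $I=\{s+1,\dots,s+\ell\}$, has $\sum_{j\in I}|w_j|\le W/3$.

For $j\notin I$ choose $\sigma_j$ so that $\sigma_jw_j=|w_j|$. As the signs on $I$ vary, $\sum_{j\in I}2^{j-1}\sigma_j$ takes the values $2^s(2Y-2^\ell+1)$ for $Y=0,\dots,2^\ell-1$. These cover all residues modulo $p$, because $p$ is odd and $p<2^\ell$. So we can choose the signs on $I$ to make $\sum_{j=1}^L(2^j/p)\xi_j$ an integer. The contribution of this prime to $w\cdot\xi$ is then at least $\frac12(\frac23W-\frac13W)=W/6$.

On the coordinates of weight zero, choose the signs that make the contribution nonnegative. □

**Lemma 5.** *At most $2^{0.33L}$ integers $s\in\{0,\dots,2^L-1\}$ satisfy $\Phi(s/2^L)\le0.03L$.*

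*Proof.* Let $\omega(t)=2^{-8\langle t\rangle}$. Since $\langle t\rangle+\langle t+\frac12\rangle=\frac12$, convexity gives $\omega(t)+\omega(t+\frac12)\le17/16$. Put
$$Z_k=\sum_{s=0}^{2^k-1}\ \prod_{j=0}^{k-1}\omega(2^js/2^k),\qquad Z_0=1.$$
The terms for $s$ and $s+2^{k-1}$ have the same factors for $j\ge1$. Pairing them gives $Z_k\le\frac{17}{16}Z_{k-1}$. Hence $Z_L\le(17/16)^L\le2^{0.09L}$. Each $s$ in the statement contributes at least $2^{-0.24L}$ to $Z_L$. □

**Lemma 6.** *For every real $\lambda\ge1$, the number of indices $i$ with $\Phi(2\lambda/p_i)\le0.03L-\frac12$ is at most*
$$2^{0.99\ell}+\frac{\log\lambda+\ell+1}{\ell-1}.$$

*Proof.* Give each prime $p_i$ a label $s_i\in\{0,\dots,2^L-1\}$ with $\langle2\lambda/p_i-s_i/2^L\rangle\le2^{-L-1}$. Then $|\Phi(2\lambda/p_i)-\Phi(s_i/2^L)|\le\frac12$. By Lemma 5, the indices in the statement use at most $2^{0.99\ell}$ labels. It remains to bound the number of primes that share their label with another prime.

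Let $p<p'$ have the same label, and let $h=p'-p<2^{\ell-1}$. The number $2\lambda/p-2\lambda/p'=2\lambda h/(pp')$ is within $2^{-3\ell}$ of an integer $k$. Therefore
$$\Big|2\lambda-\frac{kpp'}{h}\Big|<\frac{2^{-\ell}}{h}.\tag{6}$$
Consider a second such pair, with difference $h'$ and possibly with another label. By (6), the two resulting fractions differ by less than
$$2^{-\ell}\,\frac{h+h'}{hh'}<\frac1{hh'},$$
so they are equal. Thus all pairs give the same fraction $a/b$, written in lowest terms with $b\ge1$.

We have $b\le h<2^{\ell-1}$ and $0<a/b<2\lambda+1$, so $1\le a\le2^{\ell+1}\lambda$. For each pair, $ah=kpp'b$ and $0<h<p<p'$, so both $p$ and $p'$ divide $a$. Finally, $a$ has at most $(\log a)/(\ell-1)$ prime divisors above $2^{\ell-1}$. □

**Theorem 1.** *The explicit polytope $P_n\subseteq[0,1]^n$ has rank at least $\big(\frac{\ln2}{1200}-o(1)\big)n^2$. In particular, its rank is at least $n^2/1750$ for all sufficiently large $n$.*

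*Proof.* By Lemmas 4 and 6, uniformly for $1\le\lambda\le2^{m/3}$,
$$D^=(\lambda)\ge\frac{0.09\ell-\frac12}{6}\Big(r-2^{0.99\ell}-\frac{\log\lambda+\ell+1}{\ell-1}\Big)=\frac{m-3\log\lambda}{200}-o(m).$$
For any fixed $\zeta\in(0,\frac12)$, Lemma 3 therefore applies for large $n$ with $b=(1-2\zeta)/3$ and $\varphi(x)=(1-\zeta-3x)/200$. As $\zeta\to0$, the integral of $\varphi$ tends to $1/1200$. The last assertion follows from $1200/\ln2<1732$. □

We next consider $Q_n$, so $\alpha$ is given by (5). We need many points of the cube very close to the hyperplane $c\cdot x=c\cdot z$. The following lemma finds them using the random weights themselves. Its first step is the linear independence argument that Zyablov and Pinsker [11] used for list decoding.

**Lemma 7.** *Fix $\eta\in(0,\frac14)$ and $R>0$. Let $m$ be sufficiently large in terms of $\eta$ and $R$, and put $k=\lceil\eta m\rceil$. Let $\rho\in(0,1)$, let $E\subseteq[m]$ have $2k$ elements, and let $H\subseteq\{\pm1\}^{[m]\setminus E}$ have at least $1/\rho$ elements, all chosen independently of $\beta$. With probability at least $1-3e^{-Rm}$, some element of $H$ extends to a vector $\sigma\in\{\pm1\}^m$ with*
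$$\beta\cdot\sigma\in\mathbb Z+[-2\rho,-\rho].$$

*Proof.* We work in $\mathbb R/\mathbb Z$ with its uniform measure $\mu$. Recall that the inner products of $\beta$ with linearly independent integer vectors are independent and uniform modulo 1.

Choose $\epsilon>0$ with $(8\sqrt\epsilon)^{\eta/2}\le e^{-R}$. Put $\delta=\eta\ln(1+\epsilon)/6$, and choose an integer $q\ge(R+1)/\delta$. Renumber the coordinates so that $E=\{1,\dots,2k\}$. Define
$$U_0=\bigcup_{\sigma\in H}\Big(\sum_{i\notin E}\beta_i\sigma_i+[\rho,2\rho]\Big),\qquad U_j=(U_{j-1}+\beta_j)\cup(U_{j-1}-\beta_j).$$
We must show that $0\in U_{2k}$. We do this in three steps, each of which fails with probability at most $e^{-Rm}$.

*Step 1: $\mu(U_0)\ge e^{-2\delta m}$.* This is clear if $\rho\ge e^{-\delta m}$. Otherwise fix $h=\lceil e^{-\delta m}/\rho\rceil$ elements of $H$ and consider only their arcs. Note that $h\rho\le2e^{-\delta m}$.

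Suppose some point lies in at least $2^q$ of these arcs. An affine space of dimension $q-1$ projects injectively onto some $q-1$ coordinates, so it contains at most $2^{q-1}$ sign vectors. Hence among the chosen elements there are affinely independent $\sigma^0,\dots,\sigma^q$ with $\langle\beta\cdot(\sigma^j-\sigma^0)\rangle\le\rho$ for all $j$, the products being taken over $[m]\setminus E$. The probability that such a tuple exists is at most
$$h^{q+1}(2\rho)^q\le2^m(4e^{-\delta m})^q\le e^{-Rm}.$$
If none exists, then $\mu(U_0)\ge2^{-q}h\rho\ge e^{-2\delta m}$.

*Step 2: $\mu(U_k)\ge1-e^{-\delta m}$.* Condition on the coordinates that define $U=U_{j-1}$, and put $a=\mu(U)$. Then $\mu(U_j)=a+\Delta(2\beta_j)$, where Parseval's identity gives
$$\Delta(t)=\mu\big((U+t)\setminus U\big)=\sum_{\nu\in\mathbb Z\setminus\{0\}}|\widehat{1_U}(\nu)|^2(1-\cos2\pi\nu t).$$
The weights $|\widehat{1_U}(\nu)|^2$ in this sum add up to $a(1-a)$.

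Call $j$ *bad* if $\Delta(t)<\epsilon a(1-a)$ for $t=2\beta_j$. In that case the frequencies with $1-\cos2\pi\nu t<2\epsilon$ carry more than half of the weight. A fixed frequency has this property with probability at most $\sqrt\epsilon$, because $1-\cos2\pi x\ge8\langle x\rangle^2$. By Markov's inequality, $j$ is bad with conditional probability at most $2\sqrt\epsilon$. So the probability that at least half of $1,\dots,k$ are bad is at most
$$2^k(2\sqrt\epsilon)^{k/2}=(8\sqrt\epsilon)^{k/2}\le e^{-Rm}.$$
The ratio $\mu(U_j)/(1-\mu(U_j))$, which may be infinite, never decreases. At an index that is not bad it grows by a factor of at least $1+\epsilon$. Outside the exceptional events, its value at $j=k$ is therefore at least $e^{-2\delta m}(1+\epsilon)^{\eta m/2}=e^{\delta m}$, as required.

*Step 3: $0\in U_{2k}$.* Choose $k$ linearly independent sign vectors on the coordinates $k+1,\dots,2k$. Their inner products with $(\beta_{k+1},\dots,\beta_{2k})$ are independent and uniform, and they are independent of $U_k$. Given Step 2, the probability that none lies in $-U_k$ is at most $e^{-\delta mk}\le e^{-Rm}$. □

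Fix $\zeta\in(0,\frac14)$, and put $\eta=\zeta^2/5$ and $k=\lceil\eta m\rceil$. We take $m$ large enough that $2k+2\le3\eta m$. Call an integer $f$ *admissible* if $1\le f\le(1-2\zeta)m+1$. For such an $f$ put
$$g=g(f)=m-f-2k-1,$$
and note that $g\ge\zeta m$. Let $\|w\|_{(g)}$ be the sum of the $g$ largest among $|w_1|,\dots,|w_m|$. This is a norm, and $\zeta\|w\|_1\le\|w\|_{(g)}\le\|w\|_1$.

**Lemma 8.** *With probability $1-o(1)$, for every admissible $f$ and every $w\in\mathbb R^m$ there is a $\sigma\in\{\pm1\}^m$ with*
$$\beta\cdot\sigma\in\mathbb Z+[-2^{1-f},-2^{-f}]\qquad\text{and}\qquad w\cdot\sigma\ge(1-\zeta)\|w\|_{(g)}.$$

*Proof.* Consider all triples $(E,F,a)$ in which $E,F\subseteq[m]$ are disjoint, $|E|=2k$, $|F|=f+1$ for an admissible $f$, and $a\in\mathbb Z^m$ satisfies $\|a\|_1\le m/\eta$. There are at most $3^m2^{2m+m/\eta}$ such triples. For each of them let
$$H=\Big\{\sigma\in\{\pm1\}^{[m]\setminus E}:\ \sigma_ia_i=|a_i|\text{ for }i\notin E\cup F,\ \ \sum_{i\in F}\sigma_ia_i\ge0\Big\}.$$
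By symmetry $|H|\ge2^f$. Apply Lemma 7 with $\rho=2^{-f}$ and $R=3+1/\eta$. By the union bound, its conclusion holds for all triples simultaneously with probability $1-o(1)$. Assume that it does.

It suffices to treat $w\ne0$, and we may scale $w$ so that $\|w\|_1=m/\eta$. Round its entries toward zero to get $a$. Then $\|w-a\|_1\le m=\eta\|w\|_1$. Sort the indices by increasing $|w_i|$. Let $E$ be the first $2k$ indices and $F$ the next $f+1$, so that the $g$ largest remain. The vector $\sigma$ obtained for $(E,F,a)$ satisfies
$$\sum_{i\notin E}w_i\sigma_i\ge\sum_{i\notin E\cup F}|a_i|-m\ge\|w\|_{(g)}-2\eta\|w\|_1.$$
Also $\sum_{i\in E}|w_i|\le\frac{2k}{m}\|w\|_1\le3\eta\|w\|_1$. Hence
$$w\cdot\sigma\ge\|w\|_{(g)}-\zeta^2\|w\|_1\ge(1-\zeta)\|w\|_{(g)}.\qquad\square$$

The next lemma is a union bound of the kind used in [10, Lemma 8], made quantitative by an exact volume computation.

**Lemma 9.** *With probability $1-o(1)$, for every admissible $f$, every real $\lambda\in[m,2^f]$ and every $u\in\mathbb Z^m$,*
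$$\|u-2\lambda\beta\|_{(g)}\ge\tau_f-2,\qquad\text{where }\ \tau_f=(1-\zeta)\,\frac g2\,e^{-g/m}\,2^{-f/m}.$$

*Proof.* On the cone $w_1\ge\dots\ge w_m\ge w_{m+1}=0$, use the coordinates $y_j=w_j-w_{j+1}$. This change of variables has determinant 1, and $\|w\|_{(g)}=\sum_j\min(j,g)\,y_j$. The space $\mathbb R^m$ is the union of $2^mm!$ such cones. The formula for the volume of a simplex gives
$$\operatorname{vol}\{w:\|w\|_{(g)}\le\tau_f\}=\frac{(2\tau_f)^m}{g!\,g^{m-g}}\le\Big(\frac{2\tau_f}{g}\Big)^me^g=(1-\zeta)^m2^{-f}.$$
For fixed $\lambda\ge m$, the vector $2\lambda\beta$ modulo $\mathbb Z^m$ has density at most $\big(\lceil2\lambda\rceil/(2\lambda)\big)^m<2$. So the probability that $\|u-2\lambda\beta\|_{(g)}\le\tau_f$ for some $u\in\mathbb Z^m$ is at most $2(1-\zeta)^m2^{-f}$.

Take the union over all admissible $f$ and over the at most $m2^f$ multiples of $1/m$ in $[m,2^f]$. The total probability is at most $2m^2(1-\zeta)^m=o(1)$. Rounding an arbitrary $\lambda$ down to a multiple of $1/m$ changes $2\lambda\beta$ by at most 2 in the $\ell_1$ norm. □

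**Theorem 2.** *Let*
$$\kappa=\frac{\ln2}{8}\int_0^1\psi\,(2/e)^\psi\,d\psi=\frac{\ln2}{8}\cdot\frac{1-(2/e)(2-\ln2)}{(1-\ln2)^2}\approx0.0354.$$
*For every fixed $\kappa'<\kappa$, the random polytope $Q_n\subseteq[0,1]^n$ has rank at least $\kappa'n^2$ with probability tending to 1. In particular, for every sufficiently large $n$ there is a rational polytope in $[0,1]^n$ of rank at least $n^2/29$.*

*Proof.* Assume the conclusions of Lemmas 8 and 9. Let $\lambda\in[m,2^{(1-2\zeta)m}]$ and $u\in\mathbb Z^m$. The integer $f=\lceil\log\lambda\rceil$ is admissible. Put $w=u-2\lambda\beta$, take $\sigma$ from Lemma 8, and let $\xi=\sigma/2$. There is an integer $N$ with
$$N-2^{1-f}\le\beta\cdot\sigma\le N-2^{-f}.$$
By (5), $|\alpha\cdot\xi-\beta\cdot\sigma|\le m2^{-m-1}\le2^{-f}$ for large $m$. Hence $\lceil\alpha\cdot\xi\rceil\le N$, and
$$u\cdot\xi-\lambda\lceil\alpha\cdot\xi\rceil\ \ge\ \tfrac12w\cdot\sigma+\lambda(\beta\cdot\sigma-N)\ \ge\ \tfrac12(1-\zeta)\|w\|_{(g)}-2.$$
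Lemma 9 now gives
$$D^\le(\lambda)\ge(1-\zeta)^2\,\frac g4\,e^{-g/m}\,2^{-f/m}-3.$$

Put $\psi=1-(\log\lambda)/m\ge2\zeta$. Then $(1-\zeta)\psi\le\psi-3\eta\le g/m\le\psi$ and $2^{-f/m}\ge2^{\psi-1-1/m}$. So for large $m$, uniformly in $\lambda$,
$$D^\le(\lambda)\ge(1-\zeta)^4\,\frac m8\,\psi\,(2/e)^\psi.$$
The function $\psi(2/e)^\psi$ is increasing on $[0,1]$. Lemma 3 therefore applies with $b=1-2\zeta$ and
$$\varphi(x)=\tfrac18(1-\zeta)^4(1-x)(2/e)^{1-x}.$$
As $\zeta\to0$, the quantity $\ln2\int_0^b\varphi$ tends to $\kappa$, so it exceeds $\kappa'$ for a small enough fixed $\zeta$. Finally, $1/29<0.0345<\kappa$. □

### 3.3 Discussion

The vector $c$ defining $P_n$ can be computed in time polynomial in $n$. Multiplying it by $2p_1\cdots p_r$ gives integer weights of at most $n/3+O(\log n)$ bits. The construction borrows two ideas from coding theory. A number of bounded size is divisible by few of the $p_i$, as in Chinese remainder codes [5]. The binary expansion of $2\lambda/p_i$ acts as an inner code that changes with $i$ and only has to be good for most $i$, as in Justesen's construction [7]. An additional difficulty here is that $\lambda$ is real, and the common fraction in Lemma 6 deals with it.

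Two features account for much of the gain in Theorem 2. First, no constant fraction of the coordinates is reserved for additive bases, since all but $O(\sqrt n\log n)$ of the weights are independent random numbers. Second, a cut at scale $\lambda$ is tested against points with slack $O(1/\lambda)$. Reaching this precision uses only slightly more than $\log\lambda$ coordinates, and the rest are free to be chosen against the cut.

The shape of the expansion (2) plays little role. Both bounds hold for every rational polytope in the cube that has the same integer points and contains $z+d$. The bounds are asymptotic, and the error term $2^{0.99\ell}$ makes the threshold on $n$ in our proof of Theorem 1 very large.

## 4 Conclusion

For all sufficiently large $n$, the maximum Gomory-Chvátal rank in the 0/1-cube is at least $n^2/29$. Quadratic rank, which is the largest possible order by [3], is already attained by the expansion of the 0/1 points on an explicit hyperplane. We do not claim that either constant is optimal. It remains open to determine the true leading constant, and to find an explicit family that matches the random one.

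## References

[1] A. Bockmayr, F. Eisenbrand, M. Hartmann, A.S. Schulz, *On the Chvátal rank of polytopes in the 0/1 cube,* Discrete Applied Mathematics 98 (1999) 21–27.

[2] V. Chvátal, *Edmonds polytopes and a hierarchy of combinatorial problems,* Discrete Mathematics 4 (1973) 305–337.

[3] A. Del Pia, *A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube,* arXiv:2609.32210 (2026).

[4] F. Eisenbrand, A.S. Schulz, *Bounds on the Chvátal rank of polytopes in the 0/1-cube,* Combinatorica 23 (2003) 245–261.

[5] O. Goldreich, D. Ron, M. Sudan, *Chinese remaindering with errors,* IEEE Transactions on Information Theory 46 (2000) 1330–1338.

[6] R.E. Gomory, *Outline of an algorithm for integer solutions to linear programs,* Bulletin of the American Mathematical Society 64 (1958) 275–278.

[7] J. Justesen, *A class of constructive asymptotically good algebraic codes,* IEEE Transactions on Information Theory 18 (1972) 652–656.

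[8] C. Kizilkale, *A family of polytopes in the 0/1-cube with Gomory-Chvátal rank at least ((1+1/6)n − 4),* Optimization Online (2012).

[9] S. Pokutta, G. Stauffer, *Lower bounds for the Chvátal–Gomory rank in the 0/1 cube,* Operations Research Letters 39 (2011) 200–203.

[10] T. Rothvoß, L. Sanità, *0/1 polytopes with quadratic Chvátal rank,* Operations Research 65 (2017) 212–220. Lemma numbers refer to arXiv:1204.4753.

[11] V.V. Zyablov, M.S. Pinsker, *List concatenated decoding,* Problemy Peredachi Informatsii 17(4) (1981) 29–33.
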